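\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpsi}{\hat{\bm{\psi}}}
\newcommand{\bbeta}{\bm{\beta}_\tau}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bH}{\mathbf{H}}
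\newcommand{\bI}{\mathbf{I}}
\newcommand{\Tsum}{T_{\mathrm{SUM}}}
\newcommand{\Tmax}{T_{\mathrm{MAX}}}
\newcommand{\tTsum}{\widetilde{T}_{\mathrm{SUM}}}
\newcommand{\tTmax}{\widetilde{T}_{\mathrm{MAX}}}

\title{A Short Proof of Max--Sum Independence for\\ High Dimensional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive test of \citet{zhao2025} for high-dimensional quantile regression rests on the asymptotic independence of a sum-type and a max-type score statistic. We give a short, self-contained proof of this theorem. Up to negligible errors, both statistics are functions of one Gaussian vector. Tilting the law of that vector exponentially by the sum statistic changes its covariance by $O(p^{-1/2})$, which leaves the Gumbel limit of the maximum unchanged. Independence and the normal limit then follow from one moment generating function. The proof uses no inclusion--exclusion and derives both marginal limits along the way. The same tilt proves the companion theorem under local alternatives.
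\end{abstract}

\section{Introduction}

Quantile regression \citep{koenker1978} describes how covariates act on each part of the distribution of a response, and it requires no moments of the errors. A basic question is whether a long list of covariates has any effect on a given quantile once a few controls are included. When the list is longer than the sample, the full model cannot be fitted, and tests are built from the scores of the null model.

Two such tests serve different purposes. \citet{tang2022} take the largest squared marginal score, which responds to a few strong effects. \citet{chen2024} sum over all coordinates through a U-statistic, which responds to many weak ones. The main theorem of \citet{zhao2025} states that the two statistics are asymptotically independent under the null hypothesis, so that their $p$-values can be combined in closed form. A second theorem extends the independence to local alternatives.

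The usual proof of such a result writes the event that the maximum is large as a union of coordinate exceedances and expands it by inclusion--exclusion. For every finite set of coordinates, the sum statistic is then replaced by a proxy independent of those coordinates, with an error small enough to be summed over all such sets. \citet{feng2024} carried this out for dependent Gaussian vectors, and \citet{shi2026} has distilled the scheme into a general criterion. \citet{zhao2025} follow it as well. They split the sum statistic into six terms, bound the remainders outside events of probability $p^{-t}$ for every $t$, and quote the two marginal limits. For rank scores, \citet[Theorem~1]{zhaoyuan2026} reduce the problem to one Gaussian vector and invoke \citet{feng2024}, so that the expansion takes place in the cited theorem.

This paper replaces the expansion by a change of measure. Like \citet{zhao2025}, we first condition on the controls and the errors, which fixes the scores. Both statistics then reduce to functions of a vector that is exactly Gaussian. Its squared norm is the sufficient statistic of an exponential family of Gaussian laws, and the maximum has the same limit throughout the relevant part of that family. This forces independence. The principle is the classical one behind the theorem of \citet{basu1955} and Le~Cam's third lemma \citep[Chapter~6]{vdv1998}, although we know of no earlier use of it for max--sum tests. Under the null hypothesis, the only tools needed beyond elementary probability are normal and chi-square tail bounds, the Hermite expansion, and the continuity theorem for moment generating functions.

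Section~\ref{sec:method} sets out the statistics, the assumptions and the two theorems, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix. For the numerical behavior of the tests we refer to \citet{zhao2025}.

\section{Method}\label{sec:method}

Fix $\tau\in(0,1)$. The observations $(Y_i,\bZ_i,\bX_i)$, $1\le i\le n$, are i.i.d.\ and satisfy
\begin{equation}
Y_i=\bZ_i^\top\bm{\alpha}_\tau+\bX_i^\top\bbeta+\varepsilon_i,
\qquad \bZ_i\in\mathbb{R}^q,\quad \bX_i\in\mathbb{R}^p.
\end{equation}
The error $\varepsilon_i$ is independent of the covariates, has a density $f_\varepsilon$, and satisfies $P(\varepsilon_i\le0)=\tau$. The null hypothesis is $H_0:\bbeta=\bm0$.

Write $\mathbf{Z}$ and $\mathbf{X}$ for the matrices with rows $\bZ_i^\top$ and $\bX_i^\top$, and put $\rho_\tau(s)=s\{\tau-I(s<0)\}$. Let $\hat{\bm{\alpha}}_\tau$ be a minimizer of $\sum_i\rho_\tau(Y_i-\bZ_i^\top\bm{\alpha})$, chosen as a measurable function of $\mathbf{Z}$ and $\bm{Y}=(Y_1,\dots,Y_n)^\top$. The score vector $\bpsi$ has entries
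\[
\hat\psi_i=I(Y_i-\bZ_i^\top\hat{\bm{\alpha}}_\tau\le0)-\tau .
\]
Let $\bH$ be the orthogonal projection onto the column space of $\mathbf{Z}$, and let $\bW_{\cdot j}$ be the $j$th column of $\mathbf{W}=(\bI-\bH)\mathbf{X}$. The two statistics are
\begin{align}
\Tsum&=\frac{2}{n(n-1)}\sum_{i<l}\bX_i^\top\bX_l\,\hat\psi_i\hat\psi_l,\label{eq:Tsum}\\
\Tmax&=\max_{1\le j\le p}S_{j,\tau}^2,\qquad
S_{j,\tau}=\frac{\bW_{\cdot j}^\top\bpsi}{\sqrt{\tau(1-\tau)}\,\|\bW_{\cdot j}\|},
\end{align}
and their standardized forms are
\[
\tTsum=\frac{n\Tsum}{\tau(1-\tau)\sqrt{2\tr(\bS_x^2)}},\qquad
\tTmax=\Tmax-2\log p+\log\log p,
\]
where $\bS_x=\Cov(\bX_i)$. \citet{zhao2025} print the sum in \eqref{eq:Tsum} over $i\ne l$. Each pair must be counted once, since otherwise the limiting variance of $\tTsum$ would be $4$.

The assumptions are the following, with all limits taken as $n\to\infty$.
\begin{itemize}
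\item[(A1)] $f_\varepsilon$ has a bounded derivative, and $f_\varepsilon(0)>0$.
\item[(A2)] $\bZ_i=(1,\tilde{\bZ}_i^\top)^\top$ and $(\tilde{\bZ}_i^\top,\bX_i^\top)^\top\sim N(\bm0,\bS)$, where
$\bS=\begin{pmatrix}\bS_z&\bS_{zx}\\ \bS_{xz}&\bS_x\end{pmatrix}$.
\item[(A3)] The eigenvalues of $\bS$ lie in $[1/K,K]$ for a constant $K\ge1$.
\item[(A4)] $q$ is fixed, $p\to\infty$, and $\log p=o(n^{1/3})$.
\end{itemize}
We write $\bS_{x|z}=\bS_x-\bS_{xz}\bS_z^{-1}\bS_{zx}$.

Each condition follows from the one with the same label in \citet{zhao2025}, who require $\log p=o\{n^{1/4}/(\log n)^{3/4}\}$. Their (A3) asks for bounded eigenvalues, and their appendix uses this to mean that $\bS$ is uniformly well conditioned, as above. Some lower bound is necessary: for $q=1$ and $\bS_x=\operatorname{diag}(2^{-j})$, the limit of $\tTsum$ is a weighted sum of centered chi-squares and is not normal. The remark in the Appendix shows that a lower bound on the diagonal of $\bS_{x|z}$ is enough when combined with their bound on the correlations.

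\begin{theorem}[{\citealp[Theorem~2.1]{zhao2025}}]\label{th0}
Assume \textnormal{(A2)--(A4)} and $H_0$. For all $x,y\in\mathbb{R}$,
\[
P(\tTsum\le x,\ \tTmax\le y)\to\Phi(x)G(y),
\]
where $\Phi$ is the standard normal distribution function and $G(y)=\exp\{-\pi^{-1/2}e^{-y/2}\}$.
\end{theorem}

The outer exponential in $G$ is omitted by a misprint in the original statement. Condition (A1) is not needed here. The theorem makes $p_{\mathrm{sum}}=1-\Phi(\tTsum)$ and $p_{\mathrm{max}}=1-G(\tTmax)$ asymptotically independent and uniform. Hence the combination statistic of \citet{liu2020},
\[
\tfrac12\tan\{(\tfrac12-p_{\mathrm{sum}})\pi\}+\tfrac12\tan\{(\tfrac12-p_{\mathrm{max}})\pi\},
\]
has a standard Cauchy limit.

For local alternatives we keep only the first two of the five requirements in condition (A5) of \citet{zhao2025}.
\begin{itemize}
\item[(A5)] $\|\bbeta\|_0=o(p^{1/2})$ and $\bbeta^\top\bS_x\bbeta=o(1)$.
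\end{itemize}

\begin{theorem}[{cf.\ \citealp[Theorem~2.2]{zhao2025}}]\label{th1}
Assume \textnormal{(A1)--(A5)}. For all $x,y\in\mathbb{R}$,
\[
P(\tTsum\le x,\ \tTmax\le y)-P(\tTsum\le x)\,P(\tTmax\le y)\to0 .
\]
Moreover $P(\tTsum\le x)-\Phi(x-\theta_n)\to0$, where
\[
\theta_n=\frac{nf_\varepsilon(0)^2\|\bS_{x|z}\bbeta\|^2}{\tau(1-\tau)\sqrt{2\tr(\bS_x^2)}} .
\]
\end{theorem}

In particular, consider the rule that rejects when either test rejects. Its type~II error probability is, up to $o(1)$, the product of those of the two tests.

\section{Conclusion}\label{sec:conclusion}

The two score statistics are asymptotically independent because they respond to the covariance on different scales. A perturbation of order $p^{-1/2}$ shifts the standardized sum by a constant but moves the maximum by only $O_P(p^{-1/2}\log p)$. Exponential tilting turns this observation into a proof.

The Gaussian design assumed by \citet{zhao2025} is what makes the weighted sum of the covariates exactly normal and the tilted law explicit. Other designs would call for a further approximation step, which is not attempted here.

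\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

We begin with a single Gaussian vector. Let $\bxi\sim N(\bm0,\bG)$ in $\mathbb{R}^p$, where $p\to\infty$ and $\bG=(\gamma_{ij})$ has eigenvalues $\lambda_1,\dots,\lambda_p\in[1/K,K]$. Put
\[
v=\sqrt{2\tr(\bG^2)}\asymp\sqrt p,\qquad
Q=\frac{\|\bxi\|^2-\tr\bG}{v},\qquad
L=\max_{1\le j\le p}\frac{\xi_j^2}{\gamma_{jj}} .
\]
For fixed $y$, let $u=(2\log p-\log\log p+y)^{1/2}$. We use freely that the largest absolute value of $p$ centered normal variables with variances at most $s^2$ is $O_P(s\sqrt{\log p})$.

The first lemma is a case of \citet[Lemma~6]{cai2014}. We prove it directly by splitting off independent noise, a device familiar from the equicorrelated case \citep{berman1962}.

\begin{lemma}[Gumbel limit]\label{lem:gumbel}
For every $y$, $P(L\le u^2)\to G(y)$.
\end{lemma}

\begin{proof}
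The correlation matrix $\mathbf{R}=(r_{ij})$ of $\bxi$ has eigenvalues in $[K^{-2},K^2]$. With $c=1/(2K^2)$, we may therefore write $\xi_j/\sqrt{\gamma_{jj}}=h_j+\sqrt c\,g_j$, where $\bm{h}\sim N(\bm0,\mathbf{R}-c\bI)$ and $\bm{g}\sim N(\bm0,\bI)$ are independent. Let $\kappa_j=P(|h_j+\sqrt c\,g_j|>u\mid\bm{h})$. Then
\begin{equation}\label{eq:product}
P(L\le u^2)=\E\prod_j(1-\kappa_j),\qquad
\Bigl|\prod_j(1-\kappa_j)-e^{-\sum_j\kappa_j}\Bigr|\le\sum_j\kappa_j^2 .
\end{equation}
By Mills' ratio, $\E\sum_j\kappa_j=2p\{1-\Phi(u)\}\to\pi^{-1/2}e^{-y/2}$.

Next, $\E\kappa_1^2$ is the probability that $h_1+\sqrt c\,g_1$ and $h_1+\sqrt c\,g_2$ both exceed $u$ in absolute value. On that event their sum or their difference exceeds $2u$ in absolute value. Each of these has variance at most $4-2c$, so
\[
\E\sum_j\kappa_j^2=p\,\E\kappa_1^2\le4p\,e^{-u^2/(2-c)}\to0 .
\]

Finally, $\kappa_j$ is the same even function of $h_j$ for every $j$, so its Hermite expansion has no linear term. Normalized Hermite polynomials of two standard normal variables with correlation $\rho$ have covariance $\rho^k$ if both have degree $k\ge1$, and are uncorrelated if the degrees differ. Since $|\operatorname{Corr}(h_i,h_j)|\le2|r_{ij}|$, this gives $|\Cov(\kappa_i,\kappa_j)|\le4r_{ij}^2\,\E\kappa_1^2$, and
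\[
\Var\Bigl(\sum_j\kappa_j\Bigr)\le4\tr(\mathbf{R}^2)\,\E\kappa_1^2\le4K^4p\,\E\kappa_1^2\to0 .
\]
Thus $\sum_j\kappa_j\to\pi^{-1/2}e^{-y/2}$ in probability, and \eqref{eq:product} gives the claim.
\end{proof}

\begin{lemma}[Independence by tilting]\label{lem:tilt}
For all $x,y$, $P(Q\le x,\ L\le u^2)\to\Phi(x)G(y)$.
\end{lemma}

\begin{proof}
Fix $t\in[-1,1]$ and take $p$ large. Diagonalizing $\bG$ gives
\[
\log\E e^{tQ}=\sum_k\Bigl\{-\frac12\log\Bigl(1-\frac{2t\lambda_k}{v}\Bigr)-\frac{t\lambda_k}{v}\Bigr\}
=\frac{t^2}{2}+O(p^{-1/2}).
\]
Define $dP_t=e^{tQ}\,dP/\E e^{tQ}$. For any event $A$ of positive probability,
\begin{equation}\label{eq:tilt}
\E(e^{tQ}\mid A)=\E e^{tQ}\cdot\frac{P_t(A)}{P(A)} .
\end{equation}
Multiplying the normal density by $e^{t\|\bxi\|^2/v}$ shows that, under $P_t$,
\[
\bxi\sim N(\bm0,\bG_t),\qquad \bG_t=\bG(\bI-2t\bG/v)^{-1},\qquad \|\bG_t-\bG\|_{\mathrm{op}}=O(p^{-1/2}).
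\]
So Lemma~\ref{lem:gumbel}, with $2K$ for $K$, applies under $P_t$ to $L_t=\max_j\xi_j^2/(\bG_t)_{jj}$. In particular $L_t$ is of order $\log p$, and $L-L_t=O(p^{-1/2})L_t\to0$ in $P_t$-probability. As $G$ is continuous, both $P_t(L\le u^2)$ and $P(L\le u^2)$ tend to $G(y)>0$. By \eqref{eq:tilt},
\[
\E(e^{tQ}\mid L\le u^2)\to e^{t^2/2}.
\]
Convergence of moment generating functions on $[-1,1]$ implies weak convergence \citep{curtiss1942}. Hence $P(Q\le x\mid L\le u^2)\to\Phi(x)$, and the lemma follows.
\end{proof}

All that Theorem~\ref{th0} needs from quantile regression is the optimality condition of \citet{koenker1978}, in the following form.

\begin{lemma}[Scores]\label{lem:score}
For any $\bbeta$, almost surely $\|\bH\bpsi\|^2\le q$ and $\bigl|\|\bpsi\|^2-n\tau(1-\tau)\bigr|\le q$.
\end{lemma}

\begin{proof}
If $q+1$ residuals vanish, the corresponding subvector of $\bm{Y}$ lies in a proper subspace of $\mathbb{R}^{q+1}$ determined by $\mathbf{Z}$. Given $\mathbf{Z}$, the vector $\bm{Y}$ has a density, so almost surely at most $q$ residuals vanish.

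By optimality, $\mathbf{Z}^\top\bm{s}=\bm0$ for some vector $\bm{s}$ of subgradients of $\rho_\tau$ at the residuals. At a nonzero residual $s_i=-\hat\psi_i$. At a zero residual $s_i\in[\tau-1,\tau]$ and $\hat\psi_i=1-\tau$. Thus $\bm{\zeta}=\bpsi+\bm{s}$ has at most $q$ nonzero entries, all in $[0,1]$, and $\mathbf{Z}^\top\bpsi=\mathbf{Z}^\top\bm{\zeta}$. It follows that $\|\bH\bpsi\|^2=\|\bH\bm{\zeta}\|^2\le q$. The intercept column gives $0\le\sum_i\hat\psi_i\le q$, and summing the identity $\hat\psi_i^2=\tau(1-\tau)+(1-2\tau)\hat\psi_i$ proves the second bound.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th0}}

\begin{proof}
From now on $\bG=\bS_{x|z}$. Its inverse is a principal submatrix of $\bS^{-1}$, so its eigenvalues lie in $[1/K,K]$. Write $\bX_i=\bmu_i+\be_i$ with $\bmu_i=\bS_{xz}\bS_z^{-1}\tilde{\bZ}_i$, or $\mathbf{X}=\mathbf{M}+\mathbf{E}$ in matrix form. Then $\bH\mathbf{M}=\mathbf{M}$, and the $\be_i$ are i.i.d.\ $N(\bm0,\bG)$ and independent of $\cF=\sigma(\mathbf{Z},\varepsilon_1,\dots,\varepsilon_n)$. The matrix $\Cov(\bmu_i)=\bS_x-\bG$ has rank less than $q$ and norm at most $K$, so
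\begin{equation}\label{eq:rank}
\E\|\bmu_i\|^2\le Kq,\qquad
\tr(\bS_x^2)-\tr(\bG^2)=\tr\{(\bS_x-\bG)(\bS_x+\bG)\}=O(q).
\end{equation}
Set
\[
\ba=\bpsi/\|\bpsi\|,\qquad \bxi=\mathbf{E}^\top\ba,\qquad \bb=\mathbf{M}^\top\ba .
\]
Under $H_0$ the unit vector $\ba$ is $\cF$-measurable. Hence $\bxi$ is exactly $N(\bm0,\bG)$ and is independent of $\cF$. By Lemma~\ref{lem:tilt} and Slutsky's theorem, it suffices to show that $\tTsum=Q+o_P(1)$ and $\Tmax=L+o_P(1)$. Lemma~\ref{lem:score} gives $\max_ia_i^2\le C/n$ and $\|\bH\ba\|^2\le C/n$ for a constant $C$.

\medskip\noindent\textbf{1. The sum.}
We have
\[
U:=\sum_{i\ne l}a_ia_l\bX_i^\top\bX_l
=\|\bxi+\bb\|^2-\sum_ia_i^2\|\be_i\|^2-\sum_ia_i^2\bigl(2\bmu_i^\top\be_i+\|\bmu_i\|^2\bigr).
\]
Given $\cF$, the variable $\bb^\top\bxi$ is centered with variance at most $K\|\bb\|^2$, and $\sum_ia_i^2\|\be_i\|^2$ has mean $\tr\bG$ and variance $v^2\sum_ia_i^4=O(p/n)$. The last sum has expected absolute value $O(q)$, by $a_i^2\le C/n$ and \eqref{eq:rank}. Therefore
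\begin{equation}\label{eq:sum}
U=\|\bxi\|^2-\tr\bG+\|\bb\|^2+O_P\bigl(\|\bb\|+q+\sqrt{p/n}\bigr).
\end{equation}
Since $\bb=\mathbf{M}^\top\bH\ba$,
\begin{equation}\label{eq:b}
\|\bb\|^2\le\|\bH\ba\|^2\sum_i\|\bmu_i\|^2=O_P(1),
\end{equation}
so $U/v=Q+o_P(1)$. Finally, Lemma~\ref{lem:score} and \eqref{eq:rank} give
\begin{equation}\label{eq:scale}
\tTsum=\frac{\|\bpsi\|^2}{(n-1)\tau(1-\tau)}\cdot\frac{U}{\sqrt{2\tr(\bS_x^2)}}=\{1+o(1)\}\frac Uv .
\end{equation}

\medskip\noindent\textbf{2. The maximum.}
Write $S_{j,\tau}=\bW_{\cdot j}^\top\ba/w_j$ with $w_j=\sqrt{\tau(1-\tau)}\,\|\bW_{\cdot j}\|/\|\bpsi\|$, and let $\delta_n=\sqrt{(\log p)/n}$. Since $\mathbf{W}=(\bI-\bH)\mathbf{E}$, we have $\|\bW_{\cdot j}\|^2/\gamma_{jj}\sim\chi^2_{n-q}$. The bound $P(|\chi_k^2/k-1|>s)\le2e^{-ks^2/8}$ for $0<s<1$, a union bound and Lemma~\ref{lem:score} yield
\begin{equation}\label{eq:denominator}
\max_j\bigl|w_j-\sqrt{\gamma_{jj}}\bigr|=O_P(\delta_n).
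\end{equation}
The numerators form the vector $\mathbf{W}^\top\ba=\bxi-\mathbf{E}^\top\bH\ba$. Given $\cF$, each coordinate of $\mathbf{E}^\top\bH\ba$ is centered normal with variance at most $KC/n$, so
\begin{equation}\label{eq:numerator}
\|\mathbf{E}^\top\bH\ba\|_\infty=O_P(\delta_n).
\end{equation}
As $\|\bxi\|_\infty=O_P(\sqrt{\log p})$, we obtain $\Tmax=L+O_P(\delta_n\log p)$, and $\delta_n\log p\to0$ by (A4).
\end{proof}

\begin{remark}
Apart from Lemma~\ref{lem:gumbel}, the lower eigenvalue bound was used only to ensure that $\bS_z$ is invertible and $\min_j\gamma_{jj}\ge1/K$. (The latter already gives $v^2\ge2p/K^2$.) By \citet[Lemma~6]{cai2014}, the conclusion of Lemma~\ref{lem:gumbel} holds whenever $\max_{i\ne j}|r_{ij}|\le r_0<1$ and $\max_j\sum_ir_{ij}^2=O(1)$. Both properties pass from $\bG$ to $\bG_t$. So Theorem~\ref{th0} remains true if (A3) is weakened to: $\bS_z$ is invertible, $\|\bS\|_{\mathrm{op}}\le K$, $\min_j\gamma_{jj}\ge1/K$, and $\max_{i\ne j}|r_{ij}|\le r_0<1$.
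\end{remark}

The rest of the Appendix concerns Theorem~\ref{th1} only. Under an alternative the maximum need not have a Gumbel limit, and Nazarov's inequality takes the place of Lemma~\ref{lem:gumbel}. It states that a centered Gaussian vector $\bm{V}$ in $\mathbb{R}^d$, $d\ge2$, with variances at least $1/K$ satisfies
\[
P(\bm{V}\le\bm{z}+\delta\bm1)-P(\bm{V}\le\bm{z})\le C_K\,\delta\sqrt{\log d}
\]
for all $\bm{z}$ and all $\delta>0$ \citep[Lemma~A.1]{cck2017}. For a rectangle $B=\{\bm{z}:|z_j-c_j|\le\ell_j\text{ for all }j\}$, let $B^{\pm\delta}$ be the set obtained by replacing each $\ell_j$ by $\ell_j\pm\delta$. For $\bxi\sim N(\bm0,\bG)$, taking $\bm{V}=(\bxi,-\bxi)$ gives
\begin{equation}\label{eq:nazarov}
\sup_BP(\bxi\in B^{+\delta}\setminus B^{-\delta})=O(\delta\sqrt{\log p}).
\end{equation}

\begin{lemma}[Tilting for rectangles]\label{lem:rect}
In the setting of Lemma~\ref{lem:tilt}, for every $x$,
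\[
\sup_B\bigl|P(Q\le x,\ \bxi\in B)-\Phi(x)P(\bxi\in B)\bigr|\to0 .
\]
\end{lemma}

\begin{proof}
By passing to subsequences, it suffices to treat a sequence of rectangles for which $P(\bxi\in B)$ converges. The case of a zero limit is trivial, so let the limit be positive. We have $P_t(\bxi\in B)=P(\mathbf{A}\bxi\in B)$ with $\mathbf{A}=(\bI-2t\bG/v)^{-1/2}$. The coordinates of $\mathbf{A}\bxi-\bxi$ have variances $O(1/p)$, so $\|\mathbf{A}\bxi-\bxi\|_\infty\le p^{-1/4}$ with probability tending to one. By \eqref{eq:nazarov}, $P_t(\bxi\in B)/P(\bxi\in B)\to1$. Now \eqref{eq:tilt} gives $\E(e^{tQ}\mid\bxi\in B)\to e^{t^2/2}$, and so $P(Q\le x\mid\bxi\in B)\to\Phi(x)$.
\end{proof}

Following \citet{zhao2025}, we now also condition on the active covariates. Let $\cM$ be the support of $\bbeta$, let $m=|\cM|$, and let $\bar{\cF}$ be generated by $\cF$ and the columns of $\mathbf{X}$ indexed by $\cM$. Then $\ba$ is $\bar{\cF}$-measurable. Put $\bar{\bmu}_i=\E(\bX_i\mid\bZ_i,\bX_{i,\cM})$ and $\bar{\be}_i=\bX_i-\bar{\bmu}_i\sim N(\bm0,\bar{\bG})$, and define $\bar{\mathbf{M}}$, $\bar{\mathbf{E}}$, $\bar{\bxi}$, $\bar{\bb}$ and $\bar Q$ from these as before.

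The vector $\bar{\bxi}$ is $N(\bm0,\bar{\bG})$, is independent of $\bar{\cF}$, and vanishes on $\cM$. On $\cM^c$ its inverse covariance is a principal submatrix of $\bS^{-1}$, so \eqref{eq:nazarov} and Lemma~\ref{lem:rect} apply to $\bar{\bxi}_{\cM^c}$. Since $\Cov(\bar{\bmu}_i)$ has rank less than $q+m$, the derivations of \eqref{eq:rank}, \eqref{eq:sum}, \eqref{eq:scale} and \eqref{eq:numerator} hold for the barred quantities, with $q+m$ in place of $q$. The bounds \eqref{eq:b} and \eqref{eq:denominator} did not use $H_0$ and hold as they stand. The only new quantity to estimate is $\|\bar{\bb}\|$.

\begin{lemma}[Drift]\label{lem:drift}
Assume \textnormal{(A1)--(A5)} and $\bbeta\ne\bm0$. Then
\[
\|\bar{\bb}\|=\{1+o_P(1)\}\frac{\sqrt n\,f_\varepsilon(0)\|\bG\bbeta\|}{\sqrt{\tau(1-\tau)}}+o_P(p^{1/4}).
\]
\end{lemma}

\begin{proof}
Let $\sigma^2=\bbeta^\top\bG\bbeta$, which tends to zero by (A5), and let $\eta_i=\be_i^\top\bbeta/\sigma\sim N(0,1)$. Then $Y_i=\bZ_i^\top\bm{\alpha}^*+\sigma\eta_i+\varepsilon_i$ for a nonrandom $\bm{\alpha}^*$, and $\bZ_i,\eta_i,\varepsilon_i$ are independent. Since $\eta_i$ is a linear function of $(\bZ_i,\bX_{i,\cM})$, Gaussian regression on $(\bZ_i,\eta_i)$ gives
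\[
\bar{\bmu}_i=\bmu_i+\eta_i\bG\bbeta/\sigma+\bm{d}_i .
\]
The $\bm{d}_i$ are i.i.d., centered, and independent of all the $(\bZ_l,\eta_l,\varepsilon_l)$, hence of $\ba$. So $\E\|\sum_ia_i\bm{d}_i\|^2=\E\|\bm{d}_1\|^2\le\E\|\bar{\bmu}_1\|^2\le K(q+m)=o(\sqrt p)$. Together with \eqref{eq:b}, this yields
\[
\|\bar{\bb}\|=\frac{|\sum_i\eta_i\hat\psi_i|}{\|\bpsi\|}\cdot\frac{\|\bG\bbeta\|}{\sigma}+o_P(p^{1/4}).
\]
Because $\|\bG\bbeta\|\le\sqrt K\sigma$, Lemma~\ref{lem:score} reduces the claim to
\begin{equation}\label{eq:eta}
\sum_i\eta_i\hat\psi_i=-n\sigma\{f_\varepsilon(0)+o_P(1)\}+O_P(\sqrt n).
\end{equation}

The vector $\hat{\bt}=\hat{\bm{\alpha}}_\tau-\bm{\alpha}^*$ minimizes the convex function
\[
\bt\mapsto\frac1n\sum_i\{\rho_\tau(\sigma\eta_i+\varepsilon_i-\bZ_i^\top\bt)-\rho_\tau(\varepsilon_i)\}.
\]
As $\rho_\tau$ is Lipschitz and $\sigma\to0$, this function converges pointwise in probability to $\E\int_0^{\bZ_1^\top\bt}\{F_\varepsilon(s)-\tau\}\,ds$, where $F_\varepsilon$ is the distribution function of $\varepsilon_1$. (If $\bS_z$ varies with $n$, argue along subsequences on which it converges.) The limit is uniquely minimized at $\bm0$ because $f_\varepsilon$ is positive near $0$. For convex functions, such pointwise convergence implies convergence of the minimizers \citep[Theorem~2.7]{newey1994}, so $\hat{\bt}=o_P(1)$.

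The functions $g_{s,\bt}(\eta,\varepsilon,\bm{z})=\eta\{I(s\eta+\varepsilon\le\bm{z}^\top\bt)-\tau\}$ are indexed by half-spaces in a fixed dimension. They form a VC class with envelope $|\eta|$, and the maximal inequality for such classes \citep[Theorems~2.6.7 and~2.14.1]{vdvw1996} gives
\[
\E\sup_{s,\bt}\Bigl|\sum_i\{g_{s,\bt}(\eta_i,\varepsilon_i,\bZ_i)-\E g_{s,\bt}\}\Bigr|\le C_q\sqrt n .
\]
By Gaussian integration by parts and (A1),
\[
\E g_{\sigma,\bt}=\E\{\eta_1F_\varepsilon(\bZ_1^\top\bt-\sigma\eta_1)\}
=-\sigma\,\E f_\varepsilon(\bZ_1^\top\bt-\sigma\eta_1)
=-\sigma\{f_\varepsilon(0)+O(\|\bt\|+\sigma)\}.
\]
Taking $(s,\bt)=(\sigma,\hat{\bt})$ proves \eqref{eq:eta}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th1}}

\begin{proof}
By Theorem~\ref{th0} and a subsequence argument, we may assume that $\bbeta\ne\bm0$ and $\theta_n\to\theta\in[0,\infty]$. Lemma~\ref{lem:drift} and the barred forms of \eqref{eq:sum} and \eqref{eq:scale} give
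\[
\tTsum=\bar Q+\{1+o_P(1)\}\theta_n+o_P(1).
\]
Here $\bar Q$ is asymptotically standard normal, since $\E e^{t\bar Q}\to e^{t^2/2}$. If $\theta=\infty$, then $P(\tTsum\le x)\to0$ and both claims follow. Suppose that $\theta<\infty$. Then $P(\tTsum\le x)\to\Phi(x-\theta)$, which is the second claim.

Write $\{\tTmax\le y\}=D\cap D'$, where $D=\{\max_{j\in\cM}|S_{j,\tau}|\le u\}$ belongs to $\bar{\cF}$ and
\[
D'=\{|\bW_{\cdot j}^\top\ba|\le uw_j\text{ for all }j\notin\cM\}.
\]
We have $\mathbf{W}^\top\ba=\bar{\bxi}-\bm{c}-\bar{\mathbf{E}}^\top\bH\ba$, where $\bm{c}=-\bar{\mathbf{M}}^\top(\bI-\bH)\ba$ is $\bar{\cF}$-measurable. Consider the $\bar{\cF}$-measurable rectangle
\[
B=\{\bm{z}\in\mathbb{R}^{\cM^c}:|z_j-c_j|\le u\sqrt{\gamma_{jj}}\text{ for all }j\notin\cM\},
\]
and let $\delta=\sqrt{\delta_n}$. By (A4), $u\delta_n=o(\delta)$ and $\delta\sqrt{\log p}\to0$. By \eqref{eq:denominator} and the barred form of \eqref{eq:numerator}, outside an event of probability $o(1)$,
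\[
\{\bar{\bxi}_{\cM^c}\in B^{-\delta}\}\subset D'\subset\{\bar{\bxi}_{\cM^c}\in B^{+\delta}\}.
\]
Applying \eqref{eq:nazarov} given $\bar{\cF}$, we see that $D'$ and $\{\bar{\bxi}_{\cM^c}\in B\}$ differ by an event of probability $o(1)$. Lemma~\ref{lem:rect}, also applied given $\bar{\cF}$, now yields
\begin{align*}
P(\tTsum\le x,\ \tTmax\le y)
&=\E\bigl\{I(D)\,P(\bar Q\le x-\theta,\ \bar{\bxi}_{\cM^c}\in B\mid\bar{\cF})\bigr\}+o(1)\\
&=\Phi(x-\theta)\,P(D,\ \bar{\bxi}_{\cM^c}\in B)+o(1)\\
&=P(\tTsum\le x)\,P(\tTmax\le y)+o(1).\qedhere
\end{align*}
\end{proof}

\end{document}
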